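# A SHORT PROOF OF THE LIMIT LAW FOR LATTICE QUANTIZATION ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the frame coefficients of an absolutely continuous random vector in $\mathbb R^d$ be rounded to the nearest point of a full rank lattice, with ties broken lexicographically. Borodachov and Wang determined the limiting distribution of the normalized error as the lattice is scaled down to zero. We give a short, elementary proof of their theorem in full generality. It rests on the pigeonhole principle and one averaging inequality. It uses no Fourier analysis, no theorem on the density or equidistribution of orbits, and no reduction to special lattices or frames.

*Key words and phrases.* White Noise Hypothesis, finite frame, lattice quantization, Voronoi cell, dither, pigeonhole principle.

## 1. Introduction and Main Results

A signal is commonly digitized by expanding it in a frame and rounding the coefficients. Since Bennett [1], the rounding error has been modelled as uniform noise. For a redundant frame the coefficients are confined to a proper subspace, and the validity of this model at fine resolution becomes an arithmetic question about the position of that subspace.

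Let $G$ be a real $d\times N$ matrix, so that a signal $\mathbf x\in\mathbb R^d$ has coefficient vector $G^T\mathbf x$. No assumption is made on the rank of $G$. Let $L=A\mathbb Z^N$, where $A$ is an invertible real matrix. For $\mathbf y\in\mathbb R^N$ let $q(\mathbf y,L)$ be the lexicographically first among the points of $L$ nearest to $\mathbf y$, and put
$$\tau(\mathbf y,L)=\mathbf y-q(\mathbf y,L).$$
This vector belongs to the Voronoi cell $V(\mathbf 0)=\overline{\{\mathbf y:q(\mathbf y,L)=\mathbf 0\}}$. For a random signal $\mathbf X$ and a scale $\Delta>0$, the normalized error is
$$\mathbf Z_\Delta=\frac1\Delta\,\tau(G^T\mathbf X,\Delta L).\tag{1.1}$$

For $L=\mathbb Z^N$, asymptotic uniformity of $\mathbf Z_\Delta$ is the high resolution form of the White Noise Hypothesis. Earlier results on it are due to Viswanathan and Zamir [13] and to Jimenez, Wang and Wang [10]. Borodachov and Wang [4] settled the problem for all $L$ and $G$ with the two theorems below.

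**Theorem 1.1** ([4]). *Suppose that $\mathbf X$ has a density on $\mathbb R^d$ and that the rows of $A^{-1}G^T$ are linearly independent over $\mathbb Q$. As $\Delta\to0$, the law of $\mathbf Z_\Delta$ converges weakly to normalized Lebesgue measure on $V(\mathbf 0)$.*

To describe the limit when there are rational relations among the rows, set
$$W_0=\{\mathbf k\in\mathbb Q^N:\mathbf k^TA^{-1}G^T=\mathbf 0\},\qquad V(L,G)=A\,W_0^{\perp},$$
with the orthogonal complement taken in $\mathbb R^N$, and
$$\Lambda(L,G)=\overline{\{\tau(\mathbf y,L):\mathbf y\in V(L,G)\}}.\tag{1.2}$$
We write $\mathcal H_m$ for $m$-dimensional Hausdorff measure.

**Theorem 1.2** ([4]). *Suppose that $\mathbf X$ has a density on $\mathbb R^d$, and let $m$ be the dimension of the $\mathbb Q$-span of the rows of $A^{-1}G^T$. Then $0<\mathcal H_m(\Lambda(L,G))<\infty$, and as $\Delta\to0$ the law of $\mathbf Z_\Delta$ converges weakly to normalized $\mathcal H_m$ on $\Lambda(L,G)$.*

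For $m<N$ this limit is singular, so the independence condition in Theorem 1.1 is also necessary.

The idea of our proof is as follows. Adding a *dither*, that is, an independent vector uniform on a period parallelepiped of $L\cap V(L,G)$, gives the error exactly the asserted law. By the pigeonhole principle, this parallelepiped can be chosen to lie within $\varepsilon$ of the range of $G^T$. Up to $\varepsilon$, dithering then amounts to shifting $\mathbf X$ by $O(\Delta)$, and such a shift hardly changes a law that has a density.

**Remark 1.** The proof in [4] starts from Weyl's equidistribution theorem for linear forms. It treats $L=\mathbb Z^N$ with $G$ in a normal form and $\mathbf X$ uniform on a cube, removes these restrictions one at a time, and reaches Theorem 1.2 through homomorphisms of tori.

The shortest alternative we know is the classical Fourier method for dilated measures on a torus; see [3, §3], [9, Lemma C.1] and [6, Theorem 2.1 and Remark 2.2]. To obtain Theorem 1.2 that way, one needs the density of trigonometric polynomials, the Riemann–Lebesgue lemma, and the Fourier coefficients of Haar measure on a subtorus. One must then return from the torus to the Voronoi cell.

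If those tools are granted, the Fourier computation is short as well. Our simplification is that none of them is needed. Two lemmas of a few lines each, proved from first principles, replace both the computation and the theory behind it. The return to the cell is required in either approach, and we carry it out in full.

**Remark 2.** The ingredients have precedents. Exact uniformity under dithering is standard in quantization; see Zamir and Feder [14] and Ling and Li [11, Corollary 5]. The insensitivity of a density to small shifts underlies Poincaré's method of arbitrary functions; see Engel [7]. Bounemoura [5] approximates a linear flow by independent periodic flows in order to bound the time it takes to become dense. Lemma 2.1 is a qualitative statement of the same kind, and its proof is related to Lettenmeyer's proof of Kronecker's theorem [8, Chapter XXIII]. What we contribute is the use of such a parallelepiped as the dither, and the resulting proof.

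## 2. Proof of Main Theorems

Besides Fubini's theorem, we use three textbook facts.

- **(a)** If $f\in L^1(\mathbb R^d)$, then $\omega(r):=\sup_{|\mathbf h|\le r}\|f(\cdot-\mathbf h)-f\|_{L^1}$ tends to $0$ as $r\to0$ [12, Theorem 9.5, whose proof works in any dimension].
- **(b)** The boundary of a convex subset of $\mathbb R^m$ has Lebesgue measure zero.
- **(c)** Probability measures $\nu_\Delta$ on $\mathbb R^N$ converge weakly to a probability measure $\nu$ if $\limsup\nu_\Delta(F)\le\nu(F)$ for every closed set $F$ [2, Theorem 2.1].

Abbreviate $q(\cdot,L)$, $\tau(\cdot,L)$, $V(L,G)$ and $\Lambda(L,G)$ to $q$, $\tau$, $V$ and $\Lambda$. Translations and positive dilations preserve the lexicographic order. Hence $\tau$ is $L$-periodic, and
$$\mathbf Z_\Delta=\tau(\mathbf Y_\Delta),\qquad\text{where }\mathbf Y_\Delta=G^T\mathbf X/\Delta .$$
The vector $\mathbf Y_\Delta$ takes its values in $S=G^T\mathbb R^d$.

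In the coordinates given by $A$, the subspaces spanned by vectors of $L$ are the solution sets of homogeneous rational linear systems. The space $W_0$ consists of all the rational equations that hold on $S$, and it has dimension $N-m$. Therefore *$V$ is the smallest subspace that contains $S$ and is spanned by vectors of $L$*, and $\dim V=m$. In particular $\Gamma=L\cap V$ is a full rank lattice in $V$. If $m=0$, then $\mathbf Z_\Delta=\mathbf 0$ and $\Lambda=\{\mathbf 0\}$, so we assume $m\ge1$.

**Lemma 2.1.** *For every $\varepsilon>0$, the points of $\Gamma$ at distance less than $\varepsilon$ from $S$ span $V$.*

**Proof.** Let $E\subset V$ be their span. Fix $\mathbf r\in S$ and $0<\eta<\varepsilon$. Reduce $\mathbf r,2\mathbf r,3\mathbf r,\dots$ modulo $\Gamma$ into a bounded subset of $V$. Two of the reduced points are less than $\eta$ apart, so $|k\mathbf r-\gamma|<\eta$ for some integer $k\ge1$ and some $\gamma\in\Gamma$. Since $k\mathbf r\in S$, we have $\gamma\in E$, and $|\mathbf r-\gamma/k|<\eta$. As $\eta$ is arbitrary, $\mathbf r\in E$. Thus $E$ contains $S$ and is spanned by vectors of $L$, which forces $E=V$. $\square$

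Call a Borel set $B\subset V$ *periodic* if $B+\Gamma=B$. Given $\mathbf y\in V$ and linearly independent $\gamma_1,\dots,\gamma_m\in\Gamma$, let
$$\lambda(B)=\int_{[0,1)^m}\chi_B\Big(\mathbf y+\sum_{i=1}^m s_i\gamma_i\Big)\,d\mathbf s.\tag{2.1}$$
This is the proportion of a parallelepiped occupied by $B$. The translates of that parallelepiped by integer combinations of the $\gamma_i$ tile $V$, and $B$ occupies the same proportion of each. So $\lambda(B)$ is the limiting proportion of $B$ in large balls of $V$, and *it depends neither on $\mathbf y$ nor on the $\gamma_i$*.

**Lemma 2.2.** *If $\mathbf X$ has a density, then every periodic set $B\subset V$ satisfies*
$$\limsup_{\Delta\to0}\operatorname{Prob}(\mathbf Y_\Delta\in B)\le\lambda(\overline B).$$

**Proof.** Let $f$ be the density, with $\omega$ as in (a). Fix $\varepsilon>0$ and put $B_\varepsilon=\{\mathbf y\in V:\operatorname{dist}(\mathbf y,B)<\varepsilon\}$, again a periodic set. By Lemma 2.1 there are linearly independent $\gamma_1,\dots,\gamma_m\in\Gamma$ and vectors $\mathbf t_i\in\mathbb R^d$ with $|\gamma_i-G^T\mathbf t_i|<\varepsilon/m$. For $\mathbf s\in[0,1)^m$ put
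$$\mathbf u=\sum s_i\gamma_i,\qquad \mathbf t=\sum s_i\mathbf t_i .$$
Then $|\mathbf u-G^T\mathbf t|<\varepsilon$ and $|\mathbf t|\le\rho:=\sum|\mathbf t_i|$. Replacing $\mathbf X$ by $\mathbf X+\Delta\mathbf t$ turns $\mathbf Y_\Delta$ into $\mathbf Y_\Delta+G^T\mathbf t$, and it changes $f$ by at most $\omega(\rho\Delta)$ in $L^1$. Hence
$$\begin{aligned}\operatorname{Prob}(\mathbf Y_\Delta\in B)&\le\operatorname{Prob}(\mathbf Y_\Delta+G^T\mathbf t\in B)+\omega(\rho\Delta)\\&\le\operatorname{Prob}(\mathbf Y_\Delta+\mathbf u\in B_\varepsilon)+\omega(\rho\Delta).\end{aligned}$$
Integrate over $\mathbf s$. Fubini's theorem and (2.1) with $\mathbf y=\mathbf Y_\Delta$ give
$$\operatorname{Prob}(\mathbf Y_\Delta\in B)\le\lambda(B_\varepsilon)+\omega(\rho\Delta).\tag{2.2}$$
Since $\rho$ does not depend on $\Delta$, the last term tends to $0$ with $\Delta$. Finally let $\varepsilon\to0$, so that $B_\varepsilon$ decreases to $\overline B$. $\square$

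**Proof of Theorems 1.1 and 1.2.** For $\mathbf l\in L$ let $C_{\mathbf l}=\{\mathbf y\in V:q(\mathbf y)=\mathbf l\}$. The condition $q(\mathbf y)=\mathbf l$ says that $|\mathbf y-\mathbf l|\le|\mathbf y-\mathbf l'|$ for all other $\mathbf l'\in L$, with strict inequality when $\mathbf l'$ precedes $\mathbf l$. Each of these inequalities defines a half-space, so the sets $C_{\mathbf l}$ are convex Borel sets partitioning $V$. By (b), the union $D$ of their boundaries *relative to $V$* is $\mathcal H_m$-null. At each point of $V\setminus D$ the restriction $q|_V$ is locally constant, so $\tau|_V$ is continuous there.

Let $F\subset\mathbb R^N$ be closed, and let $B=\{\mathbf y\in V:\tau(\mathbf y)\in F\}$. Then $B$ is periodic and $\overline B\subset B\cup D$. Lemma 2.2 yields
$$\limsup_{\Delta\to0}\operatorname{Prob}(\mathbf Z_\Delta\in F)\le\lambda(B).\tag{2.3}$$

To evaluate $\lambda(B)$, let $P$ be the half-open parallelepiped spanned by a $\mathbb Z$-basis of $\Gamma$. Two points of $V$ have the same image under $\tau$ exactly when they are congruent modulo $\Gamma$, so $\tau$ maps $P$ bijectively onto $\tau(V)$. Only finitely many of the convex pieces $P\cap C_{\mathbf l}$ are nonempty, and $\tau$ translates each of them by $-\mathbf l$. Thus $\tau|_P$ preserves $\mathcal H_m$. Moreover, by (b) applied to each piece, $\Lambda=\overline{\tau(V)}$ differs from $\tau(V)$ by an $\mathcal H_m$-null set. Consequently $\mathcal H_m(\Lambda)=\mathcal H_m(P)\in(0,\infty)$, and
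$$\lambda(B)=\frac{\mathcal H_m(B\cap P)}{\mathcal H_m(P)}=\frac{\mathcal H_m(F\cap\Lambda)}{\mathcal H_m(\Lambda)}.$$
Together with (2.3) and (c), this proves Theorem 1.2.

Theorem 1.1 is the case $m=N$. There $V=\mathbb R^N$ and $\Lambda=V(\mathbf 0)$, and $\mathcal H_N$ is a constant multiple of Lebesgue measure. $\square$

**Example.** The boundaries above must be taken relative to $V$, because the limit law can charge the boundary of the Voronoi cell. Let $L$ be the hexagonal lattice generated by $(2,0)$ and $(1,\sqrt3)$, let $d=1$, and let $G^Tx=(0,x)$. Then $V$ is the vertical axis, $m=1$, and $\Gamma$ is generated by $(0,2\sqrt3)$.

For $|y|<2/\sqrt3$ we have $\tau(0,y)=(0,y)$. For $2/\sqrt3<y<4/\sqrt3$ the two points $(\pm1,\sqrt3)$ tie, and $\tau(0,y)=(1,y-\sqrt3)$. Hence
$$\Lambda=\Big(\{0\}\times\big[-\tfrac2{\sqrt3},\tfrac2{\sqrt3}\big]\Big)\cup\Big(\{1\}\times\big[-\tfrac1{\sqrt3},\tfrac1{\sqrt3}\big]\Big).$$
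One third of the limiting mass lies on the right edge of the hexagon $V(\mathbf 0)$, where $\tau$ is discontinuous as a function on $\mathbb R^2$. So Theorem 1.2 does not follow from convergence on the torus $\mathbb R^N/L$ merely by noting that the cell boundary has Lebesgue measure zero.
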